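# A Query Complexity Dichotomy for Equilibrium Seeking in Proximal Network Games

Claude

*Autonomous unpublished manuscript*

***Abstract*—We classify the networks on which games with proximal quadratic coupling can be solved efficiently. Fix any real adjacency matrix, and let the agents have arbitrary convex private costs on the unit ball of $\mathbb R^n$, accessed through their proximal mappings. Either an $\varepsilon$-equilibrium can be found with $\mathrm{poly}(1/\varepsilon)$ queries, independently of $n$, or every protocol needs $2^{\Omega(n)}$ queries at a constant accuracy. The constants depend on the matrix, and an explicit algebraic condition separates the two cases. For nonnegative weights, the first case occurs exactly when each strongly connected component is reversible or has spectral radius at most one. We prove a second dichotomy for affine coupling constraints with bounded prices, where the number of constraints may grow with $n$. It shows that, on a row-stochastic network, equilibria with a common price are tractable if and only if the network is doubly stochastic.**

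## I. Introduction

*Motivation:* In the network games of Grammatico [1], each agent trades a private convex cost against its distance from a weighted sum of its neighbors' states. The adjacency matrix is structural, and is often known to a designer. The costs are revealed only through the agents' responses. One therefore wants conditions on the matrix alone under which equilibrium seeking works for all convex costs. The known conditions are sufficient and are tied to particular dynamics. We ask for which matrices *any* protocol can be efficient.

*Literature overview:* Averaged proximal dynamics converge if the adjacency matrix has norm at most one [1], and an extension of the results of [1] to row-stochastic matrices is conjectured there. Cenedese et al. [2] prove convergence on strongly connected row-stochastic networks. With coupling constraints, they compute equilibria in which each agent rescales the price by an individual factor.

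More generally, positive results rest on weighted monotonicity [3], [4] or on a potential [5]. Closest to our question, Bayer, Kozics and Szőke [6] characterize the directed networks that can be rescaled into symmetric or diagonally dominant ones. For scalar states, they prove convergence results for best responses on these networks and exhibit cycles on others. This does not exclude better protocols.

Exponential query lower bounds are known for Brouwer fixed points [7], with a Euclidean construction in [8]. Nonconvex-nonconcave min-max problems were recently shown to be PPAD-hard [9] and to require exponentially many queries at inverse polynomial accuracy [10]. In these works the interaction is part of the hard instance. Hardness results for directed public goods games [11] and the classification of graphical games in [12] concern growing networks. We know of no earlier classification for a prescribed adjacency matrix.

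*Paper contribution:* We fix a time-invariant network, let the state dimension grow, and count proximal queries.

- We classify all real adjacency matrices for games with local constraints (§III).
- For strongly connected nonnegative networks, we show that the Krasnoselskij dynamics of [1] are efficient whenever any protocol is (§III).
- We classify all pairs of adjacency matrix and price weights for games with affine coupling constraints. On row-stochastic networks, only stationary weights are tractable (§IV).

Sections V and VI develop the tools, Section VII proves the main statements, and Section VIII gives examples. The central step shows that every matrix violating our condition can simulate the same hard two-player game. Section IX concludes.

*Notation and basic definitions:* We write $[N]:=\{1,\dots,N\}$. Vector norms are Euclidean, matrix norms are spectral, and $\mathbb B$ is the closed unit ball. The indicator function of a set $U$ is $\iota_U$, and $\operatorname{prox}_g:=(\mathrm{Id}+\partial g)^{-1}$. For a square matrix $P$, $\varrho(P)$ is its spectral radius and $P_{\mathcal S}$ its principal submatrix on $\mathcal S$. On stacked vectors, $P$ acts as $P\otimes I$. A mapping is *$K$-regular* if its derivative exists, is bounded by $K$ and is $K$-Lipschitz.

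## II. Network games and proximal protocols

Let $P=[a_{i,j}]\in\mathbb R^{N\times N}$ be arbitrary. Given states $x=(x^1,\dots,x^N)\in(\mathbb R^n)^N$, agent $i$ minimizes

$$f^i(y)+\tfrac12\Big\|y-\sum\nolimits_j a_{i,j}x^j\Big\|^2 .$$

We put $f(x):=\sum_i f^i(x^i)$.

*Standing Assumption 1: Convex private costs.* Each $f^i$ is proper, lower semicontinuous and convex, with $\operatorname{dom}f^i\subseteq\mathbb B$. □

*Definition 1: Approximate network equilibrium.* A vector $x$ is an $\varepsilon$-NWE if $\|x-\operatorname{prox}_f(Px)\|\le\varepsilon$. □

For $\varepsilon=0$ this is the network equilibrium of [1]. It exists by Brouwer's theorem, and it is a Nash equilibrium if $P$ has zero diagonal.

*Definition 2: Query complexity.* A protocol knows $P$, $n$ and $\varepsilon$. In each query it adaptively selects $i$, $\alpha>0$ and $z$, and receives $\operatorname{prox}_{\alpha f^i}(z)$. It may be centralized and randomized, with unlimited computation. We let $\mathcal Q_P(n,\varepsilon)$ be the least number of queries with which a protocol returns an $\varepsilon$-NWE with probability at least $1/2$, for every choice of costs. □

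*Remark 1: Changes of variables.* For $E=\operatorname{diag}(e_i)\succ0$, the substitution $x^i\mapsto e_ix^i$, $f^i\mapsto e_i^2f^i(\cdot/e_i)$ replaces $P$ by $EPE^{-1}$. Queries correspond one to one, while radii and residuals change by bounded factors. In particular, the unit radius can be replaced by any constant. Adding a linear term to a cost shifts the argument of its proximal mapping. Finally, $n$ can be increased by appending coordinates that are constrained to vanish. □

We will also use the following observation. If $\|\tilde x-\operatorname{prox}_g(G\tilde x)\|\le\varepsilon$, then $x:=\operatorname{prox}_g(G\tilde x)$ and $r:=G(\tilde x-x)$ satisfy

$$(G-I)x+r\in\partial g(x),\qquad \|r\|\le\|G\|\varepsilon. \tag{1}$$

## III. Dichotomy for games with local constraints

### A. General weights

Define

$$\mu(P):=\inf\{t\mid WP+P^\top W\preccurlyeq 2tW\text{ for some diagonal }W\succ0\}.$$

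Thus $\mu(P)\le1$ means that $(1+\eta)I-P$ is monotone in a diagonally weighted inner product for every $\eta>0$. The number $\mu$ is invariant under positive diagonal similarity and is at least every real eigenvalue. For symmetric matrices it equals the largest eigenvalue.

We call $P$ *symmetrizable* if $\Sigma P$ is symmetric for an invertible $\Sigma=\operatorname{diag}(\sigma_i)$. The sets $\{i\mid\sigma_i>0\}$ and $\{i\mid\sigma_i<0\}$ are its *teams*. We call $P$ *reversible* if one can take $\Sigma\succ0$.

*Definition 3: Admissible adjacency matrix.* A strongly connected $P$ is admissible if at least one of the following holds:

(a) $\mu(P)\le1$;

(b) $P$ is symmetrizable, and one team $\mathcal I$ is empty or satisfies $\mu(P_{\mathcal I})\le1$.

A general $P$ is admissible if $P_{\mathcal C}$ is admissible for every strongly connected component $\mathcal C$. □

*Theorem 1: Dichotomy with local constraints.* For every real square matrix $P$ there is a constant $K=K(P)$ such that the following holds.

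(i) If $P$ is admissible, then $\mathcal Q_P(n,\varepsilon)\le K\varepsilon^{-K}$ for all $n$ and all $\varepsilon\in(0,1]$. A deterministic protocol using only $\alpha=1$ achieves this bound.

(ii) If $P$ is not admissible, then $\mathcal Q_P(n,\varepsilon)\ge2^{n/K}$ for all $n\ge K$ and $\varepsilon\le1/K$. □

The exponent in (ii) has the right order. Indeed, one can query every $\operatorname{prox}_{f^i}$ on a fine net of $\|P\|\sqrt N\,\mathbb B$, minimize $\|z-P\operatorname{prox}_f(z)\|$ over tuples $z$ of net points, and return $\operatorname{prox}_f(z)$. For fixed $\varepsilon$, this takes $2^{O(n)}$ queries.

### B. Nonnegative weights

*Corollary 1: Universality of the Krasnoselskij dynamics.* A nonnegative, strongly connected $P$ is admissible if and only if $\varrho(P)\le1$ or $P$ is reversible. In that case, let $\alpha\in(0,1)$ with $\alpha\varrho(P)<1$. Then the dynamics

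$$x(k+1)=(1-\alpha)x(k)+\alpha\operatorname{prox}_f(Px(k)),\qquad x(0)=\operatorname{prox}_f(0), \tag{2}$$

visit an $\varepsilon$-NWE within $K\varepsilon^{-2}$ steps, where $K$ depends only on $P$ and $\alpha$. □

## IV. Dichotomy for games with local and coupling constraints

We now add $M$ constraints $Cx+c\le0$. As in [1, §V], their prices lie in $\mathcal L=[0,\hat\lambda]^M$. Given $W=\operatorname{diag}(w)\succ0$, agent $i$ pays the price $\lambda/w_i$. The data $C,c,\hat\lambda,W$ are known to the protocol.

*Definition 4: Approximate extended network equilibrium.* A pair $(x,\lambda)$ is an $\varepsilon$-ENWE with weights $w$ if it lies within distance $\varepsilon$ of

$$\big(\operatorname{prox}_f(Px-W^{-1}C^\top\lambda),\ \operatorname{proj}_{\mathcal L}(\lambda+Cx+c)\big).\qquad\square$$

The choice $W=I$ gives the common price of [1]. General weights correspond to the normalized equilibria of [2], [3].

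*Theorem 2: Dichotomy with coupling constraints.* Fix $P$ and $W$.

(i) Suppose that $WP$ is symmetric or that $WP+P^\top W\preccurlyeq2W$. Then a deterministic protocol finds an $\varepsilon$-ENWE with a number of queries that is polynomial in $M,\hat\lambda,\|C\|,1/\varepsilon$ and independent of $n$.

(ii) Otherwise, there is $K=K(P,W)$ with the following property. For every $n\ge K$ there are constraints with $M\le Nn$, $c=0$ and $\|C\|,\hat\lambda\le K$, for which finding a $(1/K)$-ENWE with probability at least $1/2$ requires $2^{n/K}$ queries. In the hard games, the price cap is inactive at every exact equilibrium. □

*Corollary 2: Row-stochastic networks.* If $P$ is row stochastic, then case (i) holds if and only if $w^\top P=w^\top$. For a common price, it holds if and only if $P$ is doubly stochastic. □

The convergence proof for the Tseng protocol in [1] uses $P+P^\top\preccurlyeq2I$ [1, Lemma 11]. By Corollary 2, no modification of that protocol can give a polynomial bound for a common price on any row-stochastic network violating this inequality.

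## V. Operator theoretic tools for the upper bounds

Let $\mathcal T$ be nonexpansive in an inner product norm, with fixed point $\bar z$, and let $\alpha\in(0,1)$. The iteration $z(k+1)=(1-\alpha)z(k)+\alpha\mathcal Tz(k)$ satisfies the standard estimate

$$\|z(k)-\mathcal Tz(k)\|^2\le\frac{\|z(0)-\bar z\|^2}{\alpha(1-\alpha)(k+1)}, \tag{3}$$

see the proof of [13, Theorem 5.14].

In this section $g$ is proper, lower semicontinuous and convex, with $\operatorname{dom}g\subseteq R\mathbb B$. The two lemmas adapt known methods: Douglas–Rachford splitting [13], and the inexact proximal point method for weakly convex-concave problems [14].

*Lemma 1: Monotone coupling.* Suppose that $I-G$ and $\partial g$ are monotone for the inner product $\langle\cdot,V\cdot\rangle$, where $V\succcurlyeq I$. Then the iteration

$$z(k+1)=z(k)-(2I-G)^{-1}\big(z(k)-G\operatorname{prox}_g(z(k))\big),\qquad z(0)=0,$$

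satisfies, with $x(k):=\operatorname{prox}_g(z(k))$,

$$\|x(k)-\operatorname{prox}_g(Gx(k))\|\le\|z(k)-Gx(k)\|\le(2+\|G\|)\|G\|R\sqrt{\tfrac{\|V\|}{k+1}}.\qquad\square$$

*Proof:* The mapping $\mathcal T:=G(2I-G)^{-1}(2\operatorname{prox}_g-\mathrm{Id})$ composes the reflected resolvents of $I-G$ and $\partial g$, so it is nonexpansive in the $V$-norm. Moreover,

$$z-\mathcal Tz=2(2I-G)^{-1}(z-G\operatorname{prox}_g(z)).$$

By Brouwer's theorem applied to $G\operatorname{prox}_g$, it has a fixed point of norm at most $\|G\|R$. Apply (3) with $\alpha=1/2$. ■

*Lemma 2: Two teams, one monotone.* Let $g(x,y)=g_1(x)+g_2(y)$ and

$$G=\begin{bmatrix}G_1&-B^\top\\B&G_2\end{bmatrix},$$

where $G_1,G_2$ are symmetric and $G_2\preccurlyeq I$. The second block may be absent. A point $s$ with $\|s-\operatorname{prox}_g(Gs)\|\le\varepsilon$ can be found with $\mathrm{poly}(R,\|G\|,1/\varepsilon)$ evaluations of $\operatorname{prox}_g$. □

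*Proof:* Put $\rho:=1+\|G\|$ and $G':=G-\rho\operatorname{diag}(I,0)$. The symmetric part of $I-G'$ dominates $\operatorname{diag}(I,0)$. For $u\in R\mathbb B$, let $g_u:=g-\rho\langle u,x\rangle$ and let $(\bar x,\bar y)$ be a fixed point of $\operatorname{prox}_{g_u}\circ G'$.

Given $\eta>0$, Lemma 1 produces in polynomially many steps a point $s=(x,y)$ with $(G'-I)s+r\in\partial g_u(s)$ and $\|r\|\le\eta$. Monotonicity of $\partial g_u$ and nonexpansiveness of $\operatorname{prox}_g$ give

$$\|x-\bar x\|^2\le2R\eta,\qquad \|s-\operatorname{prox}_g(Gs)\|\le\rho\|u-x\|+\eta. \tag{4}$$

Start from $u=0$ and repeat this computation with the update $u\leftarrow x$. To measure progress, define the convex functions

$$\tilde g_2:=g_2+\tfrac12\langle\cdot,(I-G_2)\cdot\rangle,\qquad \Phi:=g_1+\tfrac12\langle\cdot,((1+\rho)I-G_1)\cdot\rangle+\tilde g_2^*\circ B,$$

where the star denotes the convex conjugate. The fixed point equations give $\bar y\in\partial\tilde g_2^*(B\bar x)$ and then $\rho u\in\partial\Phi(\bar x)$, that is, $\bar x\in\partial\Phi^*(\rho u)$. Hence $\Psi(u):=\frac\rho2\|u\|^2-\Phi^*(\rho u)$ satisfies

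$$\Psi(x)-\Psi(u)\le\tfrac\rho2\big(\|x-\bar x\|^2-\|u-\bar x\|^2\big).$$

Since $\Phi^*$ is $R$-Lipschitz, $\Psi$ varies by at most $\frac52\rho R^2$ on $R\mathbb B$. One of the first $k$ updates therefore has $\|u-\bar x\|^2\le5R^2/k+2R\eta$. By (4), polynomially large $k$ and $1/\eta$ suffice. ■

## VI. Tools for the lower bounds

Let $\delta:=1/20$. A *local query* to a function at a point returns its restriction to the open ball of radius $\delta$ around that point. This strong oracle will let us simulate exact proximal queries. Algorithms may be randomized, and absolute constants do not depend on the dimension.

### A. A hidden fixed point

We combine the path construction of [7], [8] with the use of random directions as in [15]. The additional feature that we need is a representation of the mapping by three gradients.

*Lemma 3: Hidden fixed point.* There is an absolute constant $K_0\ge1$ such that, for all large $d$, there are random functions $S_l,R_l:\mathbb R^d\to\mathbb R$, $l\in[3]$, with the following properties, where $T:=\sum_lS_l\nabla R_l$.

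(i) $T,S_l,R_l$ are $K_0$-regular. On $\mathbb B$ we have $\|T\|\le1$, $0\le S_l\le1$ and $|R_l|\le1$.

(ii) An algorithm making at most $2^{d/1000}$ local queries to $(S_l,R_l)_l$ at points of $\mathbb B$ queries a point with $\|x-T(x)\|\le\delta$ with probability at most $1/4$. □

*Proof:* Let $J:=\lfloor e^{d/600}\rfloor$ and $v_0:=0$, and let $v_1,\dots,v_J$ be independent uniform unit vectors. For fixed $x\in\mathbb B$, the spherical cap bound [16, Lemma 2.2] gives

$$\Pr\big(\langle x,v_j\rangle>1/12\big)\le e^{-d/288}. \tag{5}$$

We condition on the event that $|\langle v_i,v_j\rangle|\le1/12$ for all $i\ne j$, whose probability tends to one.

Consider the segments $I_j:=[v_{j-1},v_j]$ and the path $\Gamma:=\bigcup_{j\in[J]}I_j$. For $j\ge2$, pairing with $v_{j-1}+v_j$, which has norm at most $3/2$, shows that

$$\langle y,v_{j-1}\rangle,\ \langle y,v_j\rangle\le1/12\quad\Longrightarrow\quad\operatorname{dist}(y,I_j)\ge1/2. \tag{6}$$

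This applies to every $y\in\operatorname{conv}(\{0\}\cup I_k)$ with $k\le j-2$.

*Construction.* Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put

$$\psi(t):=\chi(t+1)-\chi(t),\qquad \gamma(t):=\sum_{j\in[J]}\psi(t-j)v_j.$$

Then $\gamma(t)=0$ for $t\le0$, and $\gamma([j-1,j])=I_j$. Let

$$\omega_j(x):=\chi\Big(\frac{4-\operatorname{dist}(x,I_j)^2/\delta^2}{3}\Big),\qquad\Omega:=\sum_j\omega_j.$$

Thus $\omega_j=1$ within distance $\delta$ of $I_j$, and $\omega_j=0$ beyond distance $2\delta$. Where $\Omega>0$, define

$$t:=\frac{\sum_jj\,\omega_j}{\Omega},\qquad\theta:=t-3+6\chi(2\Omega-1),$$

$$S_l:=\chi(4\Omega-1)\sum_{j\equiv l}\psi(\theta-j),\qquad R_l:=\chi(8\Omega-1)\sum_{j\equiv l}\ \sum_{i=j-1}^{j+1}\psi(\theta-i)\langle v_j,x\rangle.$$

Here $j\in[J]$ and congruences are modulo $3$. Set $S_l=R_l=0$ where $\Omega=0$.

If the $j$-th term of $S_l$ is nonzero at $x$, then $\Omega>1/4$ and $|\theta-j|<1$ near $x$. Hence $R_l=\langle v_j,\cdot\rangle$ near $x$, and so

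$$T=\chi(4\Omega-1)\,\gamma(\theta).$$

By (6), only two consecutive functions $\omega_j,\omega_{j+1}$ can be nonzero on a ball of radius $\delta$, and there $t=j+\omega_{j+1}/\Omega$. The squared distance to a convex set has a $2$-Lipschitz gradient. Moreover, $T,S_l,R_l$ vanish where $\Omega\le1/8$, and locally they have boundedly many nonzero terms. The chain rule now gives regularity with an absolute constant. The other bounds in (i) follow from $\psi\ge0$ and $\sum_{i\in\mathbb Z}\psi(\cdot-i)=1$.

*Approximate fixed points.* We claim that

$$\|x-T(x)\|\le\delta\quad\Longrightarrow\quad\omega_j(x)>0\text{ for some }j>J-3. \tag{7}$$

Suppose not, so that $\theta(x)\le J$ whenever it is defined. Any $j$ with $\omega_j(x)>0$ satisfies $|t-j|<1$ and $\operatorname{dist}(T(x),I_j)\le3\delta<1/2$.

If $T(x)\in\Gamma$, then $\Omega\ge1$. Thus $T(x)=\gamma(t+3)\in I_k$ for some $k\ge j+3$, contradicting (6).

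If $T(x)\notin\Gamma$, then $1/4<\Omega<1/2$ and $0<\theta=t-3<j-2$. Thus $T(x)\in\operatorname{conv}(\{0\}\cup I_k)$ for some $k\le j-2$, again contradicting (6).

*Queries.* Fix the random seed of the algorithm, and for the moment drop the conditioning. For large $d$ there are at most $J/5$ queries. Consider the simulated run in which the $k$-th query $x_k$ is answered with $\omega_j$ replaced by zero for all $j>5k-4$. In that answer $\theta\le5k-1$, so it depends only on $v_1,\dots,v_{5k}$. Hence $x_k$ is independent of $v_j$ for $j\ge5k-4$.

By (5), except with probability $2J^2e^{-d/288}=o(1)$, the conditioning event holds and $\langle x_k,v_j\rangle\le1/12$ for all $k$ and all $j\ge5k-4$. In that case (6) shows that the discarded functions $\omega_j$ vanish on the queried balls. The real and simulated runs then coincide, and (7) proves (ii). ■

### B. A hard game between two players

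We next encode $T$ in a min-max problem. The sums $E_l$ below use the gadget of Bernasconi and Castiglioni [9], [10], which consists of copies of a hard problem with a grid of quadratic penalties. By Lemma 3, three such gadgets suffice, and this keeps all constants independent of $d$.

Let $F:=\mathrm{Id}-T$, and let $m\in\mathbb N$ and $\Lambda>0$. The minimizer chooses $x=(x_0,(q_l),(x_{l,k}))\in X$ and the maximizer chooses $y=(y_{l,k})\in Y$, where $l\in[3]$ and $0\le k\le3m$. The product sets $X,Y$ are given by $q_l\in[0,3]$ and $x_0,x_{l,k},y_{l,k}\in\mathbb B\subset\mathbb R^d$. Put

$$\Delta_{l,k}:=x_{l,k}-y_{l,k},\qquad z_l:=q_l-1-R_l(x_0)-S_l(x_0)\in[-3,3],$$

$$E_l:=\frac1m\sum_{k=0}^{3m}\Big(\langle F(x_{l,k}),\Delta_{l,k}\rangle+(k-mq_l)\|\Delta_{l,k}\|^2\Big),$$

$$L(x,y):=\tfrac12\|x_0\|^2+\sum_{l=1}^3\Big(R_l(x_0)+\tfrac12\big(q_l-R_l(x_0)\big)^2+e^{-\Lambda z_l}E_l\Big).$$

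*Lemma 4: Stationary points reveal fixed points.* There are absolute constants $m,\Lambda,\varepsilon_1>0$ with the following property. If $(x,y)\in X\times Y$ satisfies

$$\langle\nabla_xL,x-x'\rangle\le\varepsilon_1,\qquad\langle\nabla_yL,y'-y\rangle\le\varepsilon_1\qquad\forall(x',y')\in X\times Y, \tag{8}$$

then $\|F\|\le\delta$ at one of the points $x_0,x_{l,k}$. □

*Proof:* Suppose that $\|F\|>\delta$ at all these points. We will choose $\varepsilon_1$ last, so that $\eta:=me^{3\Lambda}\varepsilon_1\le\min\{1/m,\delta^2/2\}$.

Fix $l,k$, write $p=k-mq_l$ and $\Delta=\Delta_{l,k}$, and evaluate $F$ and its Jacobian $F'$ at $x_{l,k}$. In (8), use separately the deviations $x_{l,k}\to y_{l,k}$, $y_{l,k}\to x_{l,k}$ and $y_{l,k}\to T(x_{l,k})$. They give

$$\langle F+F'^\top\Delta+2p\Delta,\Delta\rangle\le\eta,\qquad-\langle F+2p\Delta,\Delta\rangle\le\eta,\qquad\langle F+2p\Delta,F-\Delta\rangle\le\eta.$$

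Since $\|F\|,\|\Delta\|\le2$, the first two inequalities imply $2|p|\|\Delta\|^2\le(4+2K_0)\|\Delta\|+\eta$. Thus $|p|\|\Delta\|\le3+K_0$ if $\|\Delta\|\ge\eta$. The same bound holds if $\|\Delta\|<\eta$, because $|p|\le3m$. Hence

$$\|\Delta\|\le\frac{5+K_0}{1+|p|}.$$

For $|p|\le1/2$, the third inequality gives $\delta^2<\|F\|^2\le\eta+6\|\Delta\|$, so $\|\Delta\|\ge\delta^2/12$.

As $k$ varies, the values of $p$ have unit spacing and one of them lies in $[-1/2,1/2]$. Summing over $k$, we obtain constants $c_1,c_2>0$, independent of $m$ and $\Lambda$, such that

$$c_1\le\kappa_l:=\sum_k\|\Delta_{l,k}\|^2\le c_2,\qquad|E_l|\le c_2\frac{1+\log m}{m}. \tag{9}$$

Let $\zeta:=\delta/(18K_0)$. Choose $\Lambda$ with $c_2e^{-\Lambda\zeta}\le1/4$ and $c_1e^{\Lambda\zeta}\ge3$. Then choose $m$ so large that (9) forces $b_l:=\Lambda e^{-\Lambda z_l}E_l$ to satisfy $|b_l|\le\zeta$. Finally choose $\varepsilon_1<\zeta/2$ as required above. Differentiation gives

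$$\partial_{q_l}L=1+S_l+z_l-e^{-\Lambda z_l}\kappa_l-b_l,$$

$$\nabla_{x_0}L=F(x_0)+\sum_l\big(b_l\nabla(R_l+S_l)-z_l\nabla R_l\big).$$

If $z_l\ge\zeta$, then $\partial_{q_l}L\ge1/2$. If $z_l\le-\zeta$, then $\partial_{q_l}L\le-1/2$. In both cases the deviation $q_l\to q_l-z_l\in[0,3]$ violates (8).

Therefore $|z_l|<\zeta$ for all $l$, and $\|\nabla_{x_0}L-F(x_0)\|\le9K_0\zeta=\delta/2$. The deviation $x_0\to T(x_0)$ now yields $\varepsilon_1\ge\langle\nabla_{x_0}L,F(x_0)\rangle>\delta^2/2$, a contradiction. ■

Copying the maximizer's variable makes the coupling bilinear.

*Proposition 1: A hard game with bilinear coupling.* There are absolute constants $K_1\ge1$ and $\varepsilon_2>0$ with the following property. For all large $\bar d$ there are compact convex sets $U_1,U_2\subseteq K_1\mathbb B\subset\mathbb R^{\bar d}$ and a random function $\phi$, which is $K_1$-regular on $U_1$, such that finding $u\in U_1\times U_2$ with

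$$\langle\nabla\phi(u_1)-u_2,u_1-u_1'\rangle\le\varepsilon_2,\qquad\langle u_1-u_2,u_2-u_2'\rangle\le\varepsilon_2\qquad\forall u'\in U_1\times U_2, \tag{10}$$

with probability at least $1/2$, requires $2^{\bar d/K_1}$ local queries to $\phi$ at points of $U_1$. □

*Proof:* The function $L$ is $K_2$-regular on $X\times2Y$ for an absolute $K_2$. For $\rho\ge K_2$, set

$$u_1=(x,\tilde y)\in U_1:=X\times2Y,\qquad u_2=(0,y)\in U_2:=\{0\}\times Y,$$

$$\phi(u_1):=L(x,\tilde y)/\rho+\tfrac12\|\tilde y\|^2.$$

Assume (10), and let $r:=\nabla_yL(x,\tilde y)/\rho+\tilde y-y$. The deviation $\tilde y\to\tilde y-r\in Y+\mathbb B\subseteq2Y$ gives $\|r\|^2\le\varepsilon_2$. Hence $\|\tilde y-y\|\le K_2/\rho+\sqrt{\varepsilon_2}$. The deviations in $x$ and $y$ give

$$\langle\nabla_xL(x,\tilde y),x-x'\rangle\le\rho\varepsilon_2,\qquad\langle\nabla_yL(x,\tilde y),y'-y\rangle\le\rho\big(\varepsilon_2+\sqrt{\varepsilon_2}\operatorname{diam}Y\big).$$

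Replacing $\tilde y$ by $y$ in the gradients costs $O(1/\rho+\sqrt{\varepsilon_2})$. Choosing first $\rho$ and then $\varepsilon_2$, we obtain (8).

A local query to $\phi$ is answered by $9m+4$ queries of Lemma 3. By Lemma 4, another $9m+4$ queries at the blocks of the output include an approximate fixed point of $T$. The dimension is $(18m+7)d+3$, and other large dimensions are obtained by padding. ■

### C. Two-ports in non-admissible networks

We first identify $2\times2$ couplings under which convex costs can encode (10).

*Definition 5: Hard two-port.* A matrix $H\in\mathbb R^{2\times2}$ is a hard two-port if, for some $\nu>0$,

$$H=I+\Xi+\begin{bmatrix}0&\beta_1\\-\beta_2&0\end{bmatrix},\qquad\Xi=\Xi^\top\succcurlyeq2\nu I,\qquad0<\beta_1,\beta_2\le\frac{\nu\delta}{2K_1}.$$

It is *separable* if $\Xi$ is diagonal. □

To such a matrix we associate the cost

$$h(u):=\tfrac12\langle u,\Xi u\rangle-\tfrac{\beta_2}2\|u_2\|^2+\beta_1\phi(u_1)+\iota_{U_1\times U_2}(u). \tag{11}$$

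In the separable case, $h$ is a function of $u_1$ plus a function of $u_2$.

*Lemma 5: Convex encoding.* The function $h$ is convex, and each value of $\operatorname{prox}_{\alpha h}$ is determined by one local query to $\phi$. If

$$(H-I)u+r\in\partial h(u) \tag{12}$$

with $\|r\|\le\varepsilon_2\min\{\beta_1,\beta_2\}/(2K_1)$, then $u$ solves (10). □

*Proof:* The function $h_0:=h-\beta_1\phi$ is known and $\nu$-strongly convex. Since $\beta_1K_1\le\nu$, the function $h$ is convex. Strong monotonicity of $\partial h_0$ gives

$$\|\operatorname{prox}_{\alpha h}(z)-\operatorname{prox}_{\alpha h_0}(z)\|\le\frac{\alpha\beta_1K_1}{1+\alpha\nu}\le\frac\delta2.$$

So the minimization defining $\operatorname{prox}_{\alpha h}(z)$ can be restricted to a known ball on which one local query reveals $\phi$.

Finally, (12) says that $r-\big(\beta_1(\nabla\phi(u_1)-u_2),\,\beta_2(u_1-u_2)\big)$ is normal to $U_1\times U_2$ at $u$. Both sets have diameter at most $2K_1$, so (10) follows. ■

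An agent with a vector state can play several roles, one in each of several orthogonal subspaces. The angles between the subspaces of different agents then modulate the weights of the network.

*Definition 6: Lift.* A lift of $P$ consists of a finite set of nodes $\mathcal V$, an owner map $o:\mathcal V\to[N]$, and a matrix $Z\succ0$ with unit diagonal, such that $Z_{v,v'}=0$ for distinct nodes with the same owner. Its adjacency matrix is $\hat P_{v,v'}:=a_{o(v),o(v')}Z_{v,v'}$. □

*Proposition 2: Every non-admissible network contains a hard two-port.* If $P$ is not admissible, it has a lift whose nodes split into a set $\mathcal E$ of two ports and a set $\mathcal N$ of internal nodes, and there are diagonal matrices $D\succcurlyeq I$ and $V\succ0$ indexed by $\mathcal N$, such that:

(i) $V(D-\hat P_{\mathcal N})$ has positive definite symmetric part;

(ii) the matrix

$$H:=\hat P_{\mathcal E}+\hat P_{\mathcal E,\mathcal N}(D-\hat P_{\mathcal N})^{-1}\hat P_{\mathcal N,\mathcal E} \tag{13}$$

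is a hard two-port, and it is separable if the ports have different owners. □

*Proof:* We work inside a non-admissible component, so assume that $P$ is strongly connected.

*Step 1: An amplifier.* Let $\mathcal S$ be minimal among the nonempty sets with $\mu(P_{\mathcal S})>1$, and let $s\in\mathcal S$. We construct a lift with the single port $s$ for which (i) holds and the scalar (13) exceeds one. We call it an amplifier. The argument follows the duality and Hadamard product characterizations of diagonal stability [17], [18].

Fix $1<t<\mu(P_{\mathcal S})$. The symmetric parts of the matrices $W(tI-P_{\mathcal S})$, with $W\succ0$ diagonal, form a convex cone disjoint from the positive definite cone. Separation yields a nonzero matrix $A\succcurlyeq0$ with

$$(P_{\mathcal S}A)_{i,i}\ge tA_{i,i}\qquad\forall i\in\mathcal S.$$

Let $\mathcal S':=\{i\mid A_{i,i}>0\}$. The matrix $A$ vanishes outside $\mathcal S'\times\mathcal S'$, and taking traces against it shows that $\mu(P_{\mathcal S'})\ge t$. By minimality, $\mathcal S'=\mathcal S$.

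Give each agent in $\mathcal S$ one node, and put $\xi_i:=\sqrt{A_{i,i}}$ and $Z_{i,j}:=A_{i,j}/(\xi_i\xi_j)$. Then $(\hat P\xi)_i\ge t\xi_i$. Replacing $Z$ by $(1-\eta)Z+\eta I$ with small $\eta>0$ makes $Z$ positive definite and keeps

$$D_i:=(\hat P\xi)_i/\xi_i>1\qquad\forall i\in\mathcal S.$$

Let $\mathcal N:=\mathcal S\setminus\{s\}$ and $D:=\operatorname{diag}(D_i)_{i\in\mathcal N}$. By minimality, $\mathcal N$ is empty or $\mu(P_{\mathcal N})\le1$. Hence $V(D-P_{\mathcal N})$ has positive definite symmetric part for some diagonal $V\succ0$. Its entrywise product with $Z_{\mathcal N}$ is $V(D-\hat P_{\mathcal N})$, so (i) follows from the Schur product theorem. Eliminating $\xi_{\mathcal N}$ from the equations $(\hat P\xi)_i=D_i\xi_i$ shows that (13) equals $D_s>1$.

*Step 2: An asymmetric walk.* By a walk we mean a sequence $i_0,\dots,i_\ell$ with $\ell\ge1$, $i_{k-1}\ne i_k$ and $a_{i_{k-1},i_k}\ne0$. Its forward and backward products are

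$$\pi:=\prod_ka_{i_{k-1},i_k},\qquad\pi':=\prod_ka_{i_k,i_{k-1}}.$$

*Case A: $P$ is not symmetrizable.* Since $\mu(P)>1$, Step 1 gives an amplifier. Take two copies of it, whose ports have the same owner $s$.

Some closed walk at $s$ has $\pi\ne\pi'$, by the argument of Kolmogorov's cycle criterion. Indeed, suppose that none does. Every edge lies on a closed walk at $s$, so every edge has a reverse edge. The ratio $\sigma_j:=\pi/\pi'$ of a walk from $s$ to $j$ is then independent of the walk, as one sees by following one such walk and returning along another. Extending a walk by one edge gives $\sigma_ia_{i,j}=\sigma_ja_{j,i}$, a contradiction.

*Case B: $P$ is symmetrizable.* Both teams are nonempty and have $\mu>1$. Take an amplifier inside each team, with port owners $s_1,s_2$. Any walk from $s_1$ to $s_2$ has $\pi'/\pi=\sigma_{s_1}/\sigma_{s_2}<0$.

*Step 3: Joining the amplifiers.* Take the disjoint union of the two amplifiers and the walk from Step 2. Call the ports $v_0,v_\ell$. For $0<k<\ell$, add an internal node $v_k$ with owner $i_k$, and set $D_{v_k}:=1+|a_{i_k,i_k}|$ and $V_{v_k}:=1$. Set $Z_{v_{k-1},v_k}=Z_{v_k,v_{k-1}}:=\tau$ for $k\in[\ell]$, and let all other new off-diagonal entries vanish. For small $\tau>0$ this is a lift.

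The matrix $D-\hat P_{\mathcal N}$ is block diagonal. It consists of the two amplifier blocks and a tridiagonal block $\Theta$, which tends to a positive diagonal matrix as $\tau\to0$. Hence (i) holds for small $\tau$. The cofactor formula for the corner entries of $\Theta^{-1}$ gives

$$H_{1,2}=\frac{\tau^\ell\pi}{\det\Theta},\qquad H_{2,1}=\frac{\tau^\ell\pi'}{\det\Theta},$$

with $\det\Theta:=1$ if $\ell=1$. By Step 1, the diagonal entries of $H$ have limits greater than one.

Exchange the ports, if necessary, so that $H_{1,2}>H_{2,1}$. In Case A, take $\beta_1=\beta_2=(H_{1,2}-H_{2,1})/2$. In Case B we have $H_{1,2}>0>H_{2,1}$, and we take $\beta_1=H_{1,2}$ and $\beta_2=-H_{2,1}$, so that $\Xi$ is diagonal. In both cases $\beta_1,\beta_2\to0$, while $\Xi$ has a positive definite limit. This proves (ii) for small $\tau$. ■

## VII. Main proofs

In this section, the constants in $O(\cdot)$ depend only on $P$ and, in Theorem 2, on $W$.

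*Proof of Theorem 1(i):* Order the components so that each depends only on itself and on earlier ones, and solve them in turn to accuracy $\varepsilon/\sqrt N$. States already fixed enter later components as linear terms in the costs. It therefore suffices to treat a strongly connected $P$.

Suppose that $\mu(P)\le1$. For $\eta\in(0,1]$, let

$$\kappa(\eta):=\min\{\|V\|\mid V\succcurlyeq I\text{ diagonal},\ VP+P^\top V\preccurlyeq2(1+\eta)V\}.$$

This function is finite, nonincreasing and semialgebraic. A real semialgebraic function on a half-line is eventually bounded by a power of its argument [19, §2.6]. Applied in the variable $1/\eta$, this gives $\kappa(\eta)\le K\eta^{-K}$.

Apply Lemma 1 with $g=f$ and $G=P/(1+\eta)$. Separability makes $\partial f$ monotone for every choice of agent weights. After $k$ steps the equilibrium residual is $O\big(\eta+\sqrt{\kappa(\eta)/k}\big)$. Take $\eta$ to be a small multiple of $\varepsilon$, and $k$ polynomial in $1/\varepsilon$.

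Suppose instead that Definition 3(b) holds. Remark 1 with $E=|\Sigma|^{1/2}$ brings $P$ to the form required in Lemma 2, with the team $\mathcal I$ as second block. ■

*Proof of Theorem 1(ii):* Take the lift of Proposition 2, and write $Z$ as the Gram matrix of unit vectors $b_v\in\mathbb R^{|\mathcal V|}$. Let $n=|\mathcal V|\bar d$, and restrict agent $i$ to states

$$x^i=\sum_{o(v)=i}b_v\otimes y_v,\qquad y_v\in\mathbb R^{\bar d}.$$

An agent without nodes is fixed at zero. Vectors with the same owner are orthonormal, so $y\mapsto x$ is an isometry. The component of $(Px)^{o(v)}$ along $b_v$ is $(\hat Py)_v$.

With $u:=y_{\mathcal E}$ and $h$ as in (11), define

$$f(x):=h(u)+\sum_{v\in\mathcal N}\Big(\tfrac{D_v-1}2\|y_v\|^2+\iota_{R\mathbb B}(y_v)\Big).$$

Choose $R=O(1)$ so that every block of

$$y^*:=(D-\hat P_{\mathcal N})^{-1}\hat P_{\mathcal N,\mathcal E}\,u$$

lies in $R\mathbb B$ whenever $u\in U_1\times U_2$. Since $h$ is separable when the ports have different owners, $f$ is a sum of convex private costs with domains of radius $O(1)$. By Lemma 5, each proximal query costs at most one local query to $\phi$.

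Given an $\varepsilon$-NWE, $N$ further queries yield a point satisfying (1). Its internal rows say that

$$r_{\mathcal N}-(D-\hat P_{\mathcal N})(y_{\mathcal N}-y^*)$$

is normal at $y_{\mathcal N}$ to the product of the balls, with $\|r_{\mathcal N}\|=O(\varepsilon)$. Test each row against $y^*$ and sum with the weights $V$:

$$\langle V(D-\hat P_{\mathcal N})(y_{\mathcal N}-y^*),\,y_{\mathcal N}-y^*\rangle\le\langle Vr_{\mathcal N},\,y_{\mathcal N}-y^*\rangle.$$

Proposition 2(i) gives $\|y_{\mathcal N}-y^*\|=O(\varepsilon)$. By (13), the port rows then give (12) with an error $O(\varepsilon)$.

Thus, for $\varepsilon$ below a constant depending on $P$, every $\varepsilon$-NWE yields a solution of (10). By Proposition 1, at least $2^{\bar d/K_1}-N$ queries are needed. Remark 1 normalizes the radii and covers all large $n$. ■

*Proof of Corollary 1:* Let $p,q>0$ be left and right Perron vectors, and let $E:=\operatorname{diag}(\sqrt{p_i/q_i})$. The vector $(\sqrt{p_iq_i})_i$ is both a left and a right Perron vector of $\tilde P:=EPE^{-1}$. It is therefore a positive eigenvector of $\tilde P^\top\tilde P$, so $\|\tilde P\|=\varrho(P)$ and $\mu(P)=\varrho(P)$. Nonnegativity and connectivity force the entries of any symmetrizer to have one sign. This proves the characterization.

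If $\varrho(P)\le1$, the rescaled mapping $\operatorname{prox}_f\circ\tilde P$ is nonexpansive, and (3) applies.

If $P$ is reversible, rescale it to be symmetric. Put $g:=f+\frac12\|\cdot\|^2$ and $\Psi(x):=g(x)-\frac12\langle x,Px\rangle$. The point $y:=\operatorname{prox}_f(Px)$ minimizes the $1$-strongly convex function $g-\langle Px,\cdot\rangle$. Together with convexity of $g$, this gives

$$\Psi\big(x+\alpha(y-x)\big)\le\Psi(x)-\tfrac\alpha2\big(1-\alpha\varrho(P)\big)\|y-x\|^2.$$

Since $x(0)$ minimizes $g$, we have $\Psi(x(0))-\inf\Psi=O(1)$. Summing along (2) completes the proof. ■

*Proof of Theorem 2:* Remark 1 with $E=W^{1/2}$ replaces $(P,C,W)$ by $(W^{1/2}PW^{-1/2},CW^{-1/2},I)$. So let $W=I$. The mapping in Definition 4 is then $\operatorname{prox}_g\circ G$, where

$$g(x,\lambda):=f(x)+\iota_{\mathcal L}(\lambda)-\langle c,\lambda\rangle,\qquad G:=\begin{bmatrix}P&-C^\top\\C&I\end{bmatrix}.$$

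The domain of $g$ has radius $O(1)+\hat\lambda\sqrt M$. Part (i) follows from Lemma 1 if $P+P^\top\preccurlyeq2I$, and from Lemma 2 if $P$ is symmetric.

For (ii), the set of $\xi\in\mathbb R^N$ with $\xi^\top(P-I)\xi>0$ is open and nonempty. Since $P\ne P^\top$, it contains a vector with $\xi_1\ne0$ and $(P^\top-P)\xi\ne0$, which we scale so that $\xi_1=1$. Because $\xi^\top(P^\top-P)\xi=0$, we have $((P^\top-P)\xi)_j\ne0$ for some $j\ne1$.

Let $\Upsilon:=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$, $B_j:=\xi_jI_2+\tau\Upsilon$, and $B_i:=\xi_iI_2$ for $i\ne j$. Define $H$ by

$$H-I:=\sum_{i,k}(P-I)_{i,k}B_i^\top B_k=\big(\xi^\top(P-I)\xi+\tau^2(a_{j,j}-1)\big)I+\tau\big((P^\top-P)\xi\big)_j\Upsilon.$$

For small $\tau$ of the appropriate sign, $H$ is a hard two-port. Let $h$ be its cost (11).

Take $n=2\bar d$ and write $u:=x^1$. Let $Cx\le0$ be the constraints $x^i-B_iu\le0$ for $i\ge2$. Set $\hat\lambda:=2b$ and

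$$f(x):=f_0(x)-b\langle\mathbf 1,Cx\rangle,\qquad f_0(x):=h(u)+\sum_{i\ge2}\iota_{R\mathbb B}(x^i).$$

The constants $R$ and then $b$ are chosen so that $R\ge\|B_iu\|+1$ and $b>\|(Px)^i-B_iu\|$ on the domain.

From an $\varepsilon$-ENWE, (1) gives a pair $(x,\lambda)$ for which $p:=\lambda-b\mathbf 1$ satisfies

$$(P-I)x-C^\top p+r\in\partial f_0(x),\qquad Cx+r'\in\partial\iota_{[-b,b]^M}(p), \tag{14}$$

with $\|r\|,\|r'\|\le\eta=O(\varepsilon)$. Assume $0<\eta\le1/2$. For $i\ge2$, put

$$\Delta:=x^i-B_iu,\qquad p^*:=(Px)^i-B_iu,\qquad\omega:=p^i-p^*.$$

Write $\omega=\|\omega\|e$ with $\|e\|=1$. Test the $i$-th block of the second inclusion against $p^*$, and that of the first against $B_iu-2\eta e$. This gives

$$\langle\Delta,\omega\rangle\ge-\eta\|\omega\|,\qquad\langle\Delta+\omega-r^i,\ \Delta+2\eta e\rangle\le0.$$

Consequently $\|\Delta\|^2+\eta\|\omega\|\le3\eta\|\Delta\|+2\eta^2$, so $\|\Delta\|\le4\eta$ and $\|\omega\|\le5\eta$. Thus

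$$x^i=B_iu+O(\varepsilon),\qquad p^i=((P-I)x)^i+O(\varepsilon).$$

The row of agent 1 in (14) reads

$$((P-I)x)^1+\sum_{i\ge2}B_i^\top p^i+r^1\in\partial h(u).$$

By the definition of $H$, this is (12) with an error $O(\varepsilon)$. Lemma 5, Proposition 1 and Remark 1, with prices rescaled along with states, give the lower bound. At an exact equilibrium, letting $\eta\to0$ gives $p^i=p^*$, so all prices lie in $(0,\hat\lambda)$. ■

*Proof of Corollary 2:* If $WP$ is symmetric, then $P^\top w=WP\mathbf 1=w$. Next let $A:=2W-WP-P^\top W$, and note that $\mathbf 1^\top A\mathbf 1=0$. If $A\succcurlyeq0$, it follows that $0=A\mathbf 1=w-P^\top w$. Conversely, $P^\top w=w$ implies $\xi^\top A\xi=\sum_{i,j}w_ia_{i,j}(\xi_i-\xi_j)^2\ge0$. ■

## VIII. Applications

### A. Opinion dynamics with amplification or antagonism

In the opinion model of [1], $n$ is the number of topics. Consider

$$P_1=\begin{bmatrix}0&1&t\\0&0&1\\1&0&0\end{bmatrix},\qquad P_2=\begin{bmatrix}0&s&0&0\\s&0&\eta&0\\0&-\eta&0&t\\0&0&t&0\end{bmatrix}.$$

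Both have zero diagonal, so their equilibria are Nash equilibria.

For $t=0$, the matrix $P_1$ is doubly stochastic. For every $t>0$, it has spectral radius greater than one and is not reversible. Thus one arbitrarily weak link among three agents makes the query complexity exponential in the number of topics, at an accuracy depending on $t$.

For $s,t,\eta>0$, the matrix $P_2$ is admissible exactly when $\min\{s,t\}\le1$. If $s>1\ge t$, then $\mu(P_2)>1$ and $P_2$ is not reversible. With signed weights, weighted monotone and weighted potential games therefore do not exhaust the tractable strongly connected networks.

### B. Pricing shared resources

Let each agent average its neighbors uniformly on a connected undirected graph with $N\ge2$. By Corollary 2, the tractable weights are exactly those proportional to the degrees. A common price is therefore tractable if and only if the graph is regular. It already requires exponentially many queries on the path with three agents.

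## IX. Conclusion and outlook

For a fixed network and arbitrary convex private costs, the query complexity of equilibrium seeking is either polynomial in $1/\varepsilon$ and independent of the state dimension, or exponential in that dimension. Definition 3 determines which case occurs, and Theorem 2 gives the corresponding criterion for prescribed price weights.

Our constants depend on the network and are not optimized. The lower bounds are asymptotic in $n$, so they do not classify games with scalar states. Theorem 2(ii) uses a number of constraints proportional to $n$, and it does not concern the search for an arbitrary generalized equilibrium. The optimal exponents in Theorem 1(i), and a classification for nonlinear information exchange, remain open here.
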